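\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{H\"ormander and Chow Theorems for Systems Driven by a Fractional Brownian Motion and Its Underlying Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $dX=b(X)dt+\sigma(X)\circ dB+\gamma(X)dB^H$, where $H>1/2$ and $B$ is the underlying Brownian motion of $B^H$, and ask whether $B$ and $B^H$ spread the state as independent noises do. For $C_b^\infty$ coefficients, H\"ormander's condition yields a smooth density. The density is strictly positive if $\sigma,\gamma$ are bracket generating everywhere and the time-$r$ flow of each $\sigma_j$ distorts $\gamma_j$ subexponentially and $b$ by $o(|r|^{2/(2H-1)})$. Positivity can fail at every exponential rate and at every larger power. Every truncated signature of $(B,B^H)$ has full support in the free nilpotent group. For scalar noise, the solution of $dX=MX\circ dB+v\,dB^H$, $X(0)=0$, has full support if and only if Kalman's condition holds and $M$ does not have real eigenvalues of both signs. The obstruction is an almost sure inequality for exponential functionals of $(B,B^H)$.
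\end{abstract}

\noindent\textbf{Keywords:} mixed fractional Brownian motion, H\"ormander's theorem, controllability, support, Malliavin calculus

\noindent\textbf{MSC Classification:} 60G22, 60H07, 93B05

\section{Introduction}

Fix $H\in(1/2,1)$ and put $\alpha=H-\frac12$. An $m$-dimensional Brownian motion $B$ generates a fractional Brownian motion through
\[
B^H_j(t)=\int_0^tZ_H(t,s)\,dB_j(s),\qquad
Z_H(t,s)=\alpha\kappa_H\,s^{-\alpha}\int_s^tu^\alpha(u-s)^{\alpha-1}du,
\]
where $\kappa_H^2=2H\Gamma(\frac32-H)/(\Gamma(H+\frac12)\Gamma(2-2H))$. Han and Li \cite{HL}, following Han, Hu and Song \cite{HHS}, consider control systems in which $B$ and $B^H$ both appear, each with its own coefficient. Under a smooth time-independent feedback, such a system can be written as
\begin{equation}\label{sde}
dX=b(X)\,dt+\sum_{j=1}^m\sigma_j(X)\circ dB_j+\sum_{j=1}^m\gamma_j(X)\,dB_j^H,\qquad X(0)=\xi_0\in\R^d,
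\end{equation}
with Stratonovich and Young integrals. There are $2m$ noisy vector fields but only $m$ sources of randomness. Which states can the system reach, and is its law regular?

For noises with independent components the answers are known. Baudoin and Hairer \cite{BH} prove H\"ormander's theorem for fractional Brownian motion, and Cass et al.\ \cite{CHLT} for Gaussian rough paths. Shalaiko and Shevchenko \cite{SS} treat \eqref{sde} with $B$ and $B^H$ independent, and Bugini et al.\ \cite{BCN} treat a Brownian motion combined with a deterministic rough path. Positivity of densities is studied in \cite{BL,BNOT,GOT}, and for the signature in \cite{BFO}. There the noise can approximate every smooth path, so the Chow--Rashevskii theorem applies. For noises built from one Brownian motion, Dufitinema et al.\ \cite{DSSV} study linear combinations of $B$ and $B^H$. Nualart and S\"onmez \cite{NS} and Buthenhoff and S\"onmez \cite{BS} study equations with additive noise of this kind, and \cite{BS} obtains density estimates. We know of no bracket criterion for \eqref{sde}.

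In this paper we prove three results.
\begin{itemize}
\item For $C_b^\infty$ coefficients, H\"ormander's condition at $\xi_0$ gives a smooth density (Theorem \ref{th:smooth}).
\item The Chow--Rashevskii theorem holds for \eqref{sde} under two growth conditions along the flows of the $\sigma_j$ (Theorem \ref{th:chow}). Both growth rates are sharp in the sense of Examples \ref{ex:exp} and \ref{ex:drift}.
\item For the driftless linear system with scalar noise started at zero, we find the exact condition for full support (Theorem \ref{th:lin}). It is strictly stronger than Kalman's condition, because of the inequality in Theorem \ref{th:ineq}.
\end{itemize}

There are two difficulties. First, the Malliavin matrix does not split into a Brownian and a fractional part, and the contributions of $\sigma_j$ and $\gamma_j$ could cancel. We separate them by causality, and combine a Taylor expansion, as in Kusuoka and Stroock \cite{KS}, with anti-concentration on many scales. Second, $B^H$ is a continuous function of $B$, so the pair cannot follow an arbitrary path. Fast oscillations create area of one sign only, a phenomenon that goes back to Loewner \cite{Loe} for completely monotone convolution kernels. We recover the missing directions from the singularity of $Z_H$ at $s=0$.

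Section 2 gives a pathwise description of \eqref{sde}. Section 3 treats smoothness and Section 4 positivity. Section 5 contains the linear case and the counterexamples.

\section{Preliminaries}

Let $(\F_t)$ be the filtration of $B$, let $\mathcal H$ be its Cameron--Martin space on $[0,T]$, and put $c_H=\alpha\kappa_H$. For $s<t$,
\begin{equation}\label{k}
k(t,s):=\partial_tZ_H(t,s)=c_H(t/s)^\alpha(t-s)^{\alpha-1}=c_H\sum_{i\ge0}\pi_i\,s^{i-\alpha}t^{2\alpha-1-i},
\end{equation}
where $\pi_0=1$ and all $\pi_i>0$. We set $k(t,s)=0$ for $s\ge t$. Write
\[
Kh(t)=\int_0^tZ_H(t,s)\,dh(s),\qquad (Kh)'(t)=\int_0^tk(t,s)\,dh(s).
\]
The map $\dot h\mapsto(Kh)'$ is bounded on $L^2(0,T)$, by duality from $\E(\int_0^Tf\,dB_1^H)^2\le C\|f\|_{L^2}^2$. We always assume the following.
\begin{enumerate}
\item[(H1)] The fields $b,\sigma_j,\gamma_j$ all belong to $C_b^\infty$, or they are all affine.
\end{enumerate}
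A \emph{control} is a path $h$ with $h(0)=0$ and $\dot h\in C_c^\infty((0,T);\R^m)$. Let $\phi^h_t$ be the flow of
\[
\dot\xi=b(\xi)+\sum_j\sigma_j(\xi)\dot h_j+\sum_j\gamma_j(\xi)(Kh_j)'.
\]
The flow of a vector field $V$ is denoted by $e^{rV}$. Fix $\beta$ with $\max\{\alpha,\frac{1-\alpha}2,\frac13\}<\beta<\frac12$, and let $\mathbf B$ be the $\beta$-H\"older Stratonovich rough path of $B$. Standard facts on rough paths are taken from \cite{FH,FV}.

\begin{lemma}\label{path}
We have $\|Kh\|_{\beta+\alpha}\le C\|h\|_\beta$ for Lipschitz $h$ with $h(0)=0$. The solution $X$ is a locally Lipschitz function of $\mathbf B$, and the support of $X(T)$ is the closure of $\{\phi_T^h(\xi_0):h\text{ a control}\}$.
\end{lemma}

\begin{proof}
We first estimate $Kh$ on $[\frac12,1]$. Let $h_1=h(\cdot\wedge\frac14)$ and $h_2=h-h_1$. For $s\le\frac14$ we have $|\partial_sk|\le Cs^{-\alpha-1}$. Since $\beta>\alpha$, integration by parts gives $|(Kh_1)'|\le C\|h\|_\beta$.

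Next, $Kh_2(t)=c_H\Gamma(\alpha)\int_0^tu^\alpha\,d(I^\alpha f)(u)$, where $f=\int_0^\cdot s^{-\alpha}dh_2$ and $I^\alpha$ is the Riemann--Liouville integral. Here $\|f\|_\beta\le C\|h\|_\beta$, and $I^\alpha$ maps $\beta$-H\"older functions vanishing at $0$ boundedly into $C^{\beta+\alpha}$ \cite[\S3]{SKM}. This proves the estimate on $[\frac12,1]$. By scaling it holds with the same constant on every $[u/2,u]$, and we sum over dyadic intervals.

Piecewise linear approximation shows that $B^H=KB$ for the continuous extension of $K$. Since $2\beta+\alpha>1$, all second-level integrals involving $B^H$ are Young integrals. So the rough path $\mathbf Z$ over $Z=(t,B,B^H)$, and hence $X$, is a locally Lipschitz function of $\mathbf B$. The support of $\mathbf B$ is the closure of the lifts of $\mathcal H$ \cite[Ch.~9]{FH}, and controls are dense in $\mathcal H$.
\end{proof}

We also use the Carbery--Wright inequality \cite{CW}. If $F\ne0$ lies in the sum of the Wiener chaoses of order at most $N$, then
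\begin{equation}\label{cw}
\PP(|F|\le\eps\|F\|_2)\le C_N\,\eps^{1/N}.
\end{equation}
On this space all $L^p$ norms are equivalent.

\section{Smoothness of the Density}

In this section the fields are in $C_b^\infty$. Put $V_0=b$, $V_j=\sigma_j$ and $V_{m+j}=\gamma_j$, and number the components of $Z$ accordingly. For a word $w=w_1\cdots w_n$ in $\{0,\dots,2m\}$, let
\[
V_{[w]}=[V_{w_1},[\dots,[V_{w_n},V]]],\qquad
S^w_t=\int_{0<t_1<\dots<t_n<t}dZ^{w_1}_{t_1}\cdots dZ^{w_n}_{t_n}.
\]
The variable $S_t^w$ lies in the chaoses of order at most $|w|=n$. It scales with an exponent $\|w\|\le|w|$, obtained by giving $t,B,B^H$ the weights $1,\frac12,H$. H\"ormander's condition reads as follows.
\begin{enumerate}
\item[(H2)] For some $\ell$, the vectors $V_{[w]}(\xi_0)$ with $V\in\{\sigma_j,\gamma_j:j\le m\}$ and $|w|\le\ell$ span $\R^d$.
\end{enumerate}
Let $J_t$ be the Jacobian of the flow at $\xi_0$, and let $Y_t^V=J_t^{-1}V(X(t))$.

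\begin{lemma}\label{mall}
We have $X(T)\in\mathbb D^\infty$, and $\sup_t(|J_t|+|J_t^{-1}|)$ has all moments. For $h\in\mathcal H$, $V\in C_b^\infty$ and $t\le T$,
\begin{gather}
J_T^{-1}D_hX(T)=\sum_j\int_0^T\big(Y_t^{\sigma_j}\dot h_j+Y_t^{\gamma_j}(Kh_j)'\big)dt,\label{der}\\
\Big\|Y_t^V-\sum_{|w|<N}V_{[w]}(\xi_0)S_t^w\Big\|_p\le C_{N,p}\,t^{N/3}.\label{taylor}
\end{gather}
\end{lemma}

\begin{proof}
We follow Cass, Litterer and Lyons \cite{CLL}. Let $\mathcal N$ be the largest number of non-overlapping intervals on each of which $\mathbf Z$ has $1/\beta$-variation at least one. Shifting $\omega$ by $h$ translates $\mathbf Z$ by $g=(0,h,Kh)$, whose total variation is at most $C\|h\|_{\mathcal H}$. Hence
\[
\mathcal N(\omega+h)\le C\big(\|\mathbf Z(\omega)\|_{1/\beta\text{-var}}^{1/\beta}+\|h\|_{\mathcal H}\big),
\]
and $\mathcal N$ has a Gaussian tail by Borell's inequality. The flow $U_t$ of \eqref{sde} is a composition of at most $\mathcal N+1$ maps whose derivatives, and those of their inverses, have deterministic bounds. So each derivative of $U_t^{\pm1}$ is bounded by $Ce^{C\mathcal N}$.

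The shifted solution is $U_T(\xi_T)$, where $d\xi=\sum_a(U_t^*V_a)(\xi)\,dg^a$ and $U_t^*$ denotes pull-back. It is therefore smooth in $h$, and \eqref{der} holds. Its $n$-th derivative at $h=0$ is the integral of $\dot g_1\otimes\dots\otimes\dot g_n$ against a kernel bounded by $C_ne^{C_n\mathcal N}$. As $h\mapsto\dot g$ is bounded into $L^2$, the Hilbert--Schmidt norm of this derivative obeys a bound of the same form. Sugita's characterization \cite{Sug} of the Sobolev spaces by directional derivatives gives $X(T)\in\mathbb D^\infty$.

Finally, iterate $dY^V=\sum_aY^{[V_a,V]}dZ^a$. The remainder is a sum of $N$-fold integrals of controlled paths whose norms have all moments. It is $O(t^{N\beta})$ in $L^p$, which gives \eqref{taylor}.
\end{proof}

Fix $N$ and $n\ge N+2$. Let $\mathcal D_n$ consist of the $\psi\in C_c^\infty(0,\infty)$ with $\int s^{i-\alpha}\psi(s)ds=0$ for $0\le i<n$. By \eqref{k},
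\[
\hat\psi(t):=\int_0^tk(t,s)\psi(s)ds=O(t^{2\alpha-1-n})\qquad(t\to\infty).
\]
For a real vector $\mathbf a=(p_w,q_w)_{|w|<N}$ and $\theta\le\infty$, put
\[
P_t=\sum p_wS^w_t,\qquad Q_t=\sum q_wS_t^w,\qquad
F(\mathbf a,\psi,\theta)=\int_0^\theta(P_t\psi(t)+Q_t\hat\psi(t))\,dt .
\]
The next lemma excludes cancellation between $\sigma_j$ and $\gamma_j$.

\begin{lemma}\label{nondeg}
If $F(\mathbf a,\psi,\infty)=0$ a.s.\ for every $\psi\in\mathcal D_n$, then $\mathbf a=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $P$ and $Q$ are deterministic.} Let $u>0$, and let $G\in L^2$ be orthogonal to $L^2(\F_u)$. The continuous functions $p(t)=\E[GP_t]$ and $q(t)=\E[GQ_t]$ vanish on $[0,u]$ and are $O(t^{N-1})$. Put $m_i=\int_u^\infty q(t)t^{2\alpha-1-i}dt$ for $i\ge n$.

Testing with $\psi\in\mathcal D_n$ supported in $(0,u)$ shows that, on $(0,u)$, the series $\sum_{i\ge n}\pi_im_is^{i-\alpha}$ is a combination of the $s^{i-\alpha}$ with $i<n$. So all $m_i$ vanish, and $q=0$ by the Weierstrass theorem in the variable $1/t$. Then $p$ annihilates $\mathcal D_n$, so it is a combination of the $s^{i-\alpha}$. Since it vanishes on $(0,u)$, it is zero. Thus $P_t$ and $Q_t$ are $\F_u$-measurable for every $u>0$, and Blumenthal's law applies.

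\emph{Step 2: a deterministic $P$ contains only the words $0\cdots0$.} We use induction on $N$. Write $P=p_\emptyset+\sum_a\int P^a\,dZ^a$. By scaling, $P=\E P$ is smooth on $(0,\infty)$. For fixed $t>0$,
\[
P_{t+\delta}-P_t=\sum_{j\le m}P^j_t\,(B_j(t+\delta)-B_j(t))+o(\delta^{1/2}),
\]
which forces $P^j=0$ for $1\le j\le m$. We then have
\[
P_{t+\delta}-P_t=\sum_{j\le m}P^{m+j}_t(B^H_j(t+\delta)-B^H_j(t))+O(\delta).
\]
Given $\F_t$, these fractional increments are independent Gaussian variables with variance at least $c\delta^{2H}$. So $P^{m+j}=0$, and $P^0=\dot P$ is deterministic. Apply the induction hypothesis to each $P^a$, noting that $S_t^{0\cdots0}=t^{|w|}/|w|!$. The same argument applies to $Q$.

\emph{Step 3.} Now $P$ and $Q=\sum q_it^i$ are polynomials. We have
\[
\int_0^\infty t^z\hat\psi(t)\,dt=\mu_z\int_0^\infty s^{z+\alpha}\psi(s)\,ds,\qquad
\mu_z=c_H\frac{\Gamma(\alpha)\Gamma(-z-2\alpha)}{\Gamma(-z-\alpha)},
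\]
for $\operatorname{Re}z<-2\alpha$ by Fubini's theorem, and for $z=0,\dots,N-1$ by analytic continuation. At these integers $\mu_z$ is finite and nonzero. Hence $P(s)+\sum q_i\mu_is^{i+\alpha}$ is a combination of the $s^{i-\alpha}$. The numbers $0,\alpha,-\alpha$ are distinct modulo $1$, so $P=Q=0$.
\end{proof}

\begin{lemma}\label{anti}
There are $\theta_0$ and a finite subset of $\mathcal D_n$ with the following property. For each unit vector $\mathbf a$, the subset contains a $\psi$ such that, for $\theta\ge\theta_0$ and $\eps>0$,
\[
\PP\big(|F(\mathbf a,\psi,\theta)|\le\eps\,\big|\,\F_{1/\theta}\big)\le C\eps^{1/N}
\]
outside an $\F_{1/\theta}$-event of probability at most $C_p\theta^{-p}$, for every $p$. The constants do not depend on $\mathbf a,\theta,\eps$.
\end{lemma}

\begin{proof}
By Lemma \ref{nondeg} and compactness of the sphere, finitely many $\psi$ suffice to ensure $\|F\|_2\ge c_0>0$ for all large $\theta$.

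Differentiating one letter at a time and using $Z_H(t,s)\le\kappa_Ht^{2\alpha}s^{-\alpha}$, we get $\|D_sS^w_t\|_2\le C(1+t)^Ns^{-\alpha}$ for $s\le1$. Thus $\|D_sF\|_2\le Cs^{-\alpha}$. Let $\bar F$ be the conditional expectation of $F$ given the increments of $B$ after time $1/\theta$. The Gaussian Poincar\'e inequality and the equivalence of norms give $\|F-\bar F\|_p\le C_p\theta^{\alpha-1/2}$.

Since $\bar F$ is independent of $\F_{1/\theta}$, it follows that $\E[F^2|\F_{1/\theta}]\ge c_0^2/4$ outside an event of probability $O(\theta^{-p})$ for every $p$. Now apply \eqref{cw} conditionally.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $b,\sigma_j,\gamma_j\in C_b^\infty$ satisfy {\rm(H2)}. Then $X(T)$ has a $C^\infty$ density for every $T>0$.
\end{theorem}

\begin{proof}
For a unit vector $\zeta$, let $\Lambda(h)=\langle\zeta,J_T^{-1}D_hX(T)\rangle$. By Lemma \ref{mall} and Malliavin's criterion \cite[Theorem 2.1.4 and Lemma 2.3.1]{Nua}, it suffices to show that $\PP(\|\Lambda\|\le\eps)=O(\eps^p)$ for every $p$, uniformly in $\zeta$.

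Put $p_w=\langle\zeta,(\sigma_j)_{[w]}(\xi_0)\rangle$ and $q_w=\langle\zeta,(\gamma_j)_{[w]}(\xi_0)\rangle$. By (H2), we can choose $j$ so that one of these numbers with $|w|\le\ell$ has modulus at least $c$. Let $N=6\ell+15$, let $L$ be any positive integer, and take $n\ge N+2+2L(2\ell+5)$. For small $\eps$ define
\[
\theta=\eps^{-1/(2L)},\qquad\delta_i=\eps^2\theta^{2i}\in[\eps^2,\eps],\qquad1\le i\le L.
\]
Write $(p_w\delta_i^{\|w\|},q_w\delta_i^{\|w\|+\alpha})_{|w|<N}=\nu_i\mathbf a_i$ with $|\mathbf a_i|=1$. Then $\nu_i\ge c\eps^{2\ell+2}$.

Let $\psi_i$ be given by Lemma \ref{anti} for $\mathbf a_i$. Let $h_i$ be the path in the $j$-th coordinate with derivative $\delta_i^{-1}\psi_i(\cdot/\delta_i)$, so that $\|h_i\|_{\mathcal H}\le C/\eps$ and $(Kh_i)'=\delta_i^{\alpha-1}\hat\psi_i(\cdot/\delta_i)$. In \eqref{der}, we use \eqref{taylor} before time $\theta\delta_i$ and the decay of $\hat\psi_i$ afterwards. This gives
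\[
\Lambda(h_i)=\nu_iF_i+\mathcal E_i,\qquad\|\mathcal E_i\|_p\le C(\delta_i^{N/3}+\theta^{2\alpha-n})\le C\eps^{2\ell+5},
\]
where $F_i$ is $F(\mathbf a_i,\psi_i,\theta)$ evaluated on the Brownian motion $\delta_i^{-1/2}B(\delta_i\,\cdot)$.

The variable $F_i$ is $\F_{\theta\delta_i}$-measurable, and $\theta\delta_i=\delta_{i+1}/\theta$. Successive conditioning and Lemma \ref{anti} yield $\PP(\max_i|F_i|\le\eps)\le C\eps^{L/N}$. Also $\max_i|\mathcal E_i|\le\eps^{2\ell+4}$ outside an event of probability $O(\eps^p)$ for every $p$. Therefore
\[
\PP(\|\Lambda\|\le c\eps^{2\ell+4})\le C_L\eps^{L/N}.
\]
Since $N$ does not depend on $L$, the proof is complete.
\end{proof}

\section{Positivity of the Density}

Let $b_j^*(r,\cdot)$ and $\gamma_j^*(r,\cdot)$ be the pull-backs of $b$ and $\gamma_j$ by $e^{r\sigma_j}$. For instance,
\[
\gamma_j^*(r,\xi)=[\nabla e^{r\sigma_j}(\xi)]^{-1}\gamma_j(e^{r\sigma_j}\xi).
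\]
\begin{enumerate}
\item[(H3)] For each $j$, as $|r|\to\infty$ and locally uniformly in $\xi$,
\[
|\gamma_j^*(r,\xi)|=O(e^{\eps|r|})\ \text{ for every }\eps>0,\qquad|b_j^*(r,\xi)|=o(|r|^{1/\alpha}).
\]
\end{enumerate}

We work with one coordinate $j$ at a time and drop the index. For a scalar control $h$ and $r\in\R$, we have $\phi_t^{rh}=e^{rh(t)\sigma}\xi_t$, where
\begin{equation}\label{frame}
\dot\xi=b^*(rx,\xi)+r\gamma^*(rx,\xi)\,y,\qquad(x,y)=(h,(Kh)').
\end{equation}
This equation makes sense for bounded $x$ and integrable $y$. Its fields are smooth and of linear growth in $\xi$, locally uniformly in the first argument. We regard $r$ as an additional constant state variable.

We use the following elementary stability property of equations $\dot\xi=f_n(t,\xi)$. Suppose that the linear growth and local Lipschitz constants of $f_n(t,\cdot)$ are bounded by multiples of $\rho_n(t)$, where $\limsup_n\int_s^t\rho_n\le\int_s^t\rho$ for all $s<t$ and some $\rho\in L^1$. Suppose also that $\int_0^tf_n(s,\xi)ds\to\int_0^tf(s,\xi)ds$ for all $t,\xi$. Then the flows converge locally uniformly. Indeed, the solutions are bounded and equicontinuous, and freezing $\xi$ on a fine partition identifies every limit point.

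Let $\mathbb A$ be the set of pairs $(x,y)$ in which $x:(0,T]\to\R$ has bounded variation, is constant near $0$ and near $T$, and
\[
y(t)=a\,t^{2\alpha-1}+\int_{(0,t)}k(t,s)\,dx(s)\qquad\text{for some }a\in\R.
\]
The point is that $x(0+)$ and $a$ are arbitrary.

\begin{lemma}\label{impulse}
For $(x,y)\in\mathbb A$ there are uniformly bounded controls $h_n$ with $h_n\to x$ a.e.\ and $(Kh_n)'\to y$ in $L^1(0,T)$. If $x$ is constant near $[\tau,T]$, then $h_n$ can be taken equal to $x$ near $[\tau,T]$.
\end{lemma}

\begin{proof}
The map $s\mapsto k(\cdot,s)$ is continuous from $(0,T)$ to $L^1(0,T)$. So mollification settles the case $x(0+)=a=0$.

Let $\psi(0)=0$ and $\dot\psi\in C_c^\infty(0,1)$, and put $\mu(\psi)=\int s^{-\alpha}d\psi$. By \eqref{k} and $2\alpha<1$, the function $(K\psi)'-c_H\mu(\psi)t^{2\alpha-1}$ is integrable on $(0,\infty)$. For $\psi_\eps=\psi(\cdot/\eps)$, scaling gives
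\[
\big\|(K\psi_\eps)'-c_H\mu(\psi)\eps^{-\alpha}t^{2\alpha-1}\big\|_{L^1}=O(\eps^\alpha).
\]
Choose two such functions $\psi,\chi$ with $\psi(1)=x(0+)$, $\mu(\psi)=0$, $\chi(1)=0$ and $c_H\mu(\chi)=a$. Add $\psi_\eps+\eps^\alpha\chi_\eps$ to a mollification of $x-x(0+)$.
\end{proof}

The next lemma describes the effect of short spikes. The sign restriction $\lambda\ge0$ reflects the one-sidedness of the area.

\begin{lemma}\label{spike}
Let $(x,y)\in\mathbb A$. Let $I\subset(0,T)$ be a compact interval on which $x$ is continuous, and let $z$ and $\lambda\ge0$ be continuous on $I$ and zero elsewhere. There are $(x_n,y_n)\in\mathbb A$ with the following properties. The $x_n$ are uniformly bounded, equal $x$ off $I$, and converge to $x$ in measure. Off $I$, $y_n\to y$ in $L^1$. For $s<t$ and continuous $f$,
\begin{gather*}
\limsup_n\int_s^t|y_n|\le\int_s^t(|y|+2\lambda|z|),\\
\int_0^tf(x_n)y_n\longrightarrow\int_0^tf(x)y+\int_0^t\lambda z\,[f(x+z)-f(x)].
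\end{gather*}
\end{lemma}

\begin{proof}
Divide $I$ into $n$ intervals $[s_i,s_i+\Delta)$, and define $l_i$ by $\kappa_Hl_i^\alpha=\lambda(s_i)\Delta$. Then $l_i=O(\Delta^{1/\alpha})=o(\Delta)$. Put $q_i=k(\cdot,s_i)-k(\cdot,s_i+l_i)$ and
\[
x_n=x+\sum_iz(s_i)\mathbf 1_{[s_i,s_i+l_i)},\qquad y_n=y+\sum_iz(s_i)q_i.
\]
The following estimates are uniform in $i$.

On $(s_i,s_i+l_i)$ we have $q_i\ge0$, with integral $Z_H(s_i+l_i,s_i)=\lambda(s_i)\Delta+o(\Delta)$. After time $s_i+\Delta$ we have $|q_i(t)|\le Cl_i(t-s_i)^{\alpha-2}$, with integral $O(\Delta^{1/\alpha+\alpha-1})=o(\Delta)$. The total integral is
\[
\int_0^Tq_i=Z_H(T,s_i)-Z_H(T,s_i+l_i)=O(l_i).
\]
Since $k(t,\cdot)$ increases on $(\alpha t,t)$, we have $q_i\le0$ on $(s_i+l_i,s_i+\Delta)$ for large $n$. The integral over this interval must therefore be $-\lambda(s_i)\Delta+o(\Delta)$.

Where $q_i$ has its positive mass, $x_n=x+z(s_i)$. Where it has its negative mass, $x_n=x$. The assertions follow by convergence of Riemann sums.
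\end{proof}

Call a field $V$ \emph{instantaneous} if, for every $\tau\in(0,T)$, there are controls $h_n$ with $\dot h_n$ supported in $(0,\tau)$ such that
\[
\int_\tau^T|(Kh_n)'|\to0,\qquad\phi_\tau^{rh_n}(\xi)\to e^{\tau b}e^{rV}\xi\quad\text{locally uniformly in }(r,\xi).
\]

\begin{lemma}\label{inst}
Each $\sigma_j$ is instantaneous. Under {\rm(H3)}, so is each $\gamma_j$. If the bounds in {\rm(H3)} hold only as $r\to-\infty$, then $\gamma_j$ has the same property for $r\ge0$.
\end{lemma}

\begin{proof}
For $\sigma$, apply Lemma \ref{impulse} to $(x,y)=(1,0)$. For $\gamma$, introduce the positive functions
\[
g_u(t)=\kappa_Ht^{\alpha-1}\big[(t/u)^\alpha-(t/u-1)_+^\alpha\big]=u^{\alpha-1}g_1(t/u),\qquad u>0.
\]
They are integrable on $(0,\infty)$, with integral $u^\alpha\|g_1\|_{L^1}$. Since $\partial_s[(t/s-1)^\alpha]=-\alpha t(t-s)^{\alpha-1}s^{-\alpha-1}$,
\[
\int_u^\infty k(t,s)\frac{ds}s=\kappa_Hu^{-\alpha}t^{2\alpha-1}-g_u(t).
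\]
Let $0<\eta<\delta<\tau$ and $A=\delta^{-\alpha}/\|g_1\|_{L^1}$. The last identity shows that the pair
\[
x(t)=A\log\frac{(t\vee\eta)\wedge\delta}{\delta}\le0,\qquad y=A(g_\delta-g_\eta)
\]
belongs to $\mathbb A$.

Apply Lemma \ref{spike} on $I\subset(0,\delta)$ with $z=-x>0$ and $\lambda=Ag_\delta/z$, and then let $I$ increase to $(0,\delta)$. Recall that $x=0$ after time $\delta$ and that $\gamma^*(0,\cdot)=\gamma$. By Lemma \ref{impulse} and stability, the flow of
\begin{equation}\label{limit}
\dot\xi=b^*(rx,\xi)+rAg_\delta\,\gamma(\xi)-rAg_\eta\,\gamma^*(rx,\xi)
\end{equation}
is a locally uniform limit of flows \eqref{frame}. The approximating controls vanish near $[\tau,T]$, and their $(Kh)'$ converge to $y$ in $L^1(\tau,T)$.

We compare \eqref{limit} with $\dot\xi=b(\xi)+rAg_\delta\gamma(\xi)$, taking suprema over $(r,\xi)$ in a compact set. The last term of \eqref{limit} has $L^1$ norm at most
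\[
C(\eta/\delta)^\alpha\sup\{|\gamma^*(u,\xi)|:|u|\le CA\log(\delta/\eta)\}.
\]
For fixed $\delta$ this tends to $0$ as $\eta\to0$, by (H3). For every $\eps>0$, (H3) also gives
\[
\int_0^\tau\sup|b^*(rx,\xi)-b(\xi)|\,dt\le C_\eps\delta+\eps A^{1/\alpha}\int_0^\delta|\log(t/\delta)|^{1/\alpha}dt\le C_\eps\delta+C\eps,
\]
because $A^{1/\alpha}\delta$ is constant.

Finally, $Ag_\delta$ is a probability density that concentrates at $0$ as $\delta\to0$. Let $\eta\to0$ and then $\delta\to0$. By Gronwall's inequality, the time-$\tau$ flow of \eqref{limit} tends to $e^{\tau b}e^{r\gamma}$, while $\int_\tau^T|y|\to0$. If $r\ge0$, then $rx\le0$, so only the bounds at $-\infty$ are used.
\end{proof}

\begin{lemma}\label{concat}
Let $W_1,\dots,W_n$ be instantaneous and let $h_0$ be a control. On any compact set of $(r_1,\dots,r_n)$, the map
\[
r\mapsto\phi_T^{h_0}\big(e^{r_nW_n}\cdots e^{r_1W_1}\xi_0\big)
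\]
is a uniform limit of maps $r\mapsto\phi_T^{h_0+r_1h_1+\dots+r_nh_n}(\xi_0)$ with controls $h_i$. If $W_i$ is instantaneous only for $r\ge0$, the same holds for $r_i\ge0$.
\end{lemma}

\begin{proof}
Choose $h_n,\dots,h_1$ in this order. At step $i$, take $\tau$ so small that $h=h_0+\sum_{l>i}r_lh_l$ vanishes on $[0,\tau]$. Then $\phi^h_\tau=e^{\tau b}$. Take $h_i$ from the definition for this $\tau$. After time $\tau$, the equations for $h+r_ih_i$ and $h$ differ only by $r_i(Kh_i)'$, which is small in $L^1$. So $\phi_T^{h+r_ih_i}$ is as close as we wish to $\phi_T^h\circ e^{r_iW_i}$, uniformly on compact sets. Add up the $n$ errors.
\end{proof}

Let $\mathcal O$ be the orbit of $\xi_0$ under the flows of the $\sigma_j$ and $\gamma_j$.

\begin{theorem}\label{th:chow}
Assume {\rm(H1)} and {\rm(H3)}, and let $T>0$.
\begin{enumerate}
\item[(i)] The support of $X(T)$ contains $e^{Tb}\mathcal O$. If $b=0$, it equals $\overline{\mathcal O}$.
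\item[(ii)] Suppose that the Lie algebra generated by the $\sigma_j$ and $\gamma_j$ has rank $d$ everywhere. Then every compact set admits $c>0$ such that $\PP(X(T)\in E)\ge c|E|$ for all its Borel subsets $E$. In the $C_b^\infty$ case, $X(T)$ has a smooth and strictly positive density.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas \ref{path}, \ref{inst} and \ref{concat} with $h_0=0$. When $b=0$, all controlled trajectories stay in $\mathcal O$ by the orbit theorem \cite{Sus}.

For (ii), fix $\xi\in\R^d$. Under the rank condition there are $W_i\in\{\sigma_j,\gamma_j:j\le m\}$ such that
\[
\Psi(r)=e^{Tb}e^{r_nW_n}\cdots e^{r_1W_1}\xi_0
\]
takes the value $\xi$ at a point where $d\Psi$ has rank $d$ \cite{Sus}. Restrict $\Psi$ to a closed $d$-dimensional ball $D$, centered at that point, on which it is a diffeomorphism. By Brouwer degree there are $\eps>0$ and a ball $U$ around $\xi$ such that every continuous map within $2\eps$ of $\Psi$ on $D$ covers $U$.

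Lemma \ref{concat} gives controls $h_r=\sum r_ih_i$ with $\phi_T^{h_r}(\xi_0)$ within $\eps$ of $\Psi(r)$ on $D$. Let $\Omega_0$ be the event that $\mathbf B$ lies in a small ball around the zero path, so that $\PP(\Omega_0)>0$. By Lemma \ref{path}, on $\Omega_0$ the map $r\mapsto X(T)(\omega+h_r)$ is within $2\eps$ of $\Psi$ and has a deterministic Lipschitz constant $L$. Since the $h_i$ are smooth, the weight
\[
\varrho_r=\exp\Big(-\int_0^T\dot h_r\cdot dB-\tfrac12\|h_r\|_{\mathcal H}^2\Big)
\]
is at least some $c>0$ on $\Omega_0$. For Borel $E\subset U$, the Cameron--Martin formula gives
\[
|D|\,\PP(X(T)\in E)=\E\int_D\mathbf 1_E\big(X(T)(\omega+h_r)\big)\varrho_r\,dr\ge c\,\PP(\Omega_0)L^{-d}|E|.
\]
Cover the compact set by finitely many such balls $U$. The last assertion follows from Theorem \ref{th:smooth}.
\end{proof}

\begin{example}
Condition (H3) holds whenever the $\sigma_j$ are constant, because $1/\alpha>2$. It also holds for the driftless linear equation solved by the step-$N$ signature of $(B,B^H)$, where $\gamma_j^*$ is polynomial in $r$. Hence, for all $N$ and $T$, this signature has as support the whole free step-$N$ nilpotent group on $2m$ generators.
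\end{example}

\begin{remark}
The form of $Z_H$ matters. For the Riemann--Liouville process $I^\alpha B$, the classical positivity $\int_0^Th\,d(I^\alpha h)\ge0$ gives $\int_0^TB_1\,d(I^\alpha B_1)\ge0$ a.s. So for that kernel full support already fails at step two.
\end{remark}

\section{Linear case}

In this section $m=1$. We consider
\begin{equation}\label{lin}
dX=MX\circ dB+v\,dB^H,\qquad X(0)=0,
\end{equation}
where $M$ is a $d\times d$ matrix and $v\in\R^d$. The solution is $X(T)=\int_0^Te^{(B(T)-B(t))M}v\,dB^H(t)$.

We first identify a maximum principle hidden in the kernel. Put
\[
\tilde k(t,s)=k(t,s)-c_Ht^{2\alpha-1}s^{-\alpha},\qquad\nu(u)=\partial_u\tilde k(1,u)\quad(u\ne1).
\]
By \eqref{k}, $\nu>0$ on $(0,1)$ and $\tilde k(1,0+)=0$. On $(1,\infty)$ we have $\nu(u)=\alpha c_Hu^{-\alpha-1}$. Define
\[
\mathcal Lf(t)=t^{\alpha-1}\int_0^\infty\big(f(t)-f(tu)\big)\nu(u)\,du.
\]
Let $f$ be smooth on $(0,T]$, constant near $0$ and zero after $T$. Integration by parts on each side of $t$ gives
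\begin{equation}\label{L}
\mathcal Lf(t)=\int_{(0,T]}\tilde k(t,s)\,df(s),\qquad0<t<T,
\end{equation}
where $df$ includes the jump at $T$. Moreover $\mathcal L\log=0$, because $\int_1^\infty\nu(u)\log u\,du=\kappa_H$ and
\[
\int_0^1\nu(u)\log u\,du=-\int_0^1\tilde k(1,u)\frac{du}u=-\kappa_H\Big[u^{-\alpha}\big(1-(1-u)^\alpha\big)\Big]_0^1=-\kappa_H.
\]

\begin{theorem}\label{th:ineq}
Let $\mu=\int_0^Ts^{1/2-H}dB(s)$. Almost surely, for all $\lambda\in\R$,
\[
\lambda\int_0^Te^{\lambda(B(t)-B(T))}\big(dB^H(t)-c_H\,\mu\,t^{2H-2}dt\big)\ge-e\,\kappa_HT^{H-1/2}.
\]
In particular, $\lambda\int_0^Te^{\lambda(B(t)-B(T))}dB^H(t)\ge-e\kappa_HT^{H-1/2}$ whenever $\lambda\mu\ge0$.
\end{theorem}

\begin{proof}
The left side is continuous in the $\beta$-H\"older norm of $B$, by Lemma \ref{path} and $\beta>\alpha$. So we may replace $B$ by a control $h$, and by scaling we may take $T=1$. Let $x=h-h(1)$ on $(0,1]$ and $x=0$ afterwards. By \eqref{L}, the left side equals $\lambda\int_0^1e^{\lambda x}\mathcal Lx\,dt$.

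Define $f(t)=t^\alpha e^{\lambda x(t)}$ for $t\le1$ and $f(t)=e$ for $t>1$. Then
\[
\log f(t)=\lambda x(t)+\alpha\log t+(1-\alpha\log t)\mathbf 1_{\{t>1\}}.
\]
Since $\mathcal L\log=0$ and $\int_1^\infty(1-\alpha\log s)s^{-\alpha-1}ds=0$, we have $\mathcal L\log f=\lambda\mathcal Lx$ on $(0,1)$. The inequality $p\log(p/q)\ge p-q$ and the positivity of $\nu$ now give
\[
\lambda e^{\lambda x(t)}\mathcal Lx(t)=t^{-\alpha}f(t)\,\mathcal L(\log f)(t)\ge\frac1t\int_0^\infty\big(f(t)-f(tu)\big)\nu(u)\,du .
\]
We integrate over $t\in(0,1)$. Fubini's theorem applies, since $\int_0^1|f(t)-f(tu)|\,dt/t$ is $O(1-u)$ for $u<1$ and $O(1+\log u)$ for $u>1$. We have
\[
\int_0^1\big(f(t)-f(tu)\big)\frac{dt}t=\int_u^1f(t)\frac{dt}t .
\]
This is nonnegative for $u<1$ and equals $-e\log u$ for $u>1$. The total is therefore at least $-e\int_1^\infty\nu(u)\log u\,du=-e\kappa_H$.
\end{proof}

For independent noises, Kalman's condition characterizes full support in \eqref{lin}. Here a spectral condition appears. It is reminiscent of Brammer's criterion for positive controls \cite{Bra}, and the proof also uses invariant cones.

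\begin{theorem}\label{th:lin}
Let $T>0$. The solution $X(T)$ of \eqref{lin} has support $\R^d$ if and only if
\begin{enumerate}
\item[(a)] $v,Mv,\dots,M^{d-1}v$ span $\R^d$, and
\item[(b)] $M$ does not have both a positive and a negative real eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
If (a) fails, $X(T)$ lies in a proper subspace. Suppose that (a) holds and (b) fails. There are left eigenvectors with $\zeta_\pm M=-\lambda_\pm\zeta_\pm$ and $\lambda_-<0<\lambda_+$. By (a) we can normalize $\zeta_\pm v=1$, and then
\[
\zeta_\pm X(T)=\int_0^Te^{\lambda_\pm(B(t)-B(T))}dB^H(t).
\]
One of the numbers $\lambda_\pm\mu$ is nonnegative. By Theorem \ref{th:ineq}, $X(T)$ a.s.\ avoids the nonempty open set where both $\lambda_\pm\zeta_\pm\xi<-e\kappa_HT^\alpha$.

Now assume (a) and (b). Replacing $(M,v,B)$ by $(-M,-v,-B)$ if necessary, we may assume that $M$ has no positive eigenvalue. Put $G(r)=e^{-rM}v$, which is $\gamma^*(r,\cdot)$. By Lemmas \ref{path} and \ref{impulse}, the support $\Sigma$ of $X(T)$ is the closure of
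\[
\Big\{\int_0^TG(x)\,y\,dt:(x,y)\in\mathbb A,\ x(T)=0\Big\}.
\]

\emph{Step 1.} Let $\mathcal C$ be the closed convex cone generated by the vectors $G(r')-G(r)$ with $r<r'$. We claim that $\Sigma+\mathcal C=\Sigma$. Given $(x,y)$ as above, change $x$ to the value $r$ on a short interval close to $T$. The resulting change of $y$ is small in $L^1$, so the integral changes as little as we wish. On a subinterval, apply Lemma \ref{spike} with $z=r'-r$ and constant $\lambda$. This adds any nonnegative multiple of $G(r')-G(r)$, which proves the claim.

\emph{Step 2.} The cone $\mathcal C$ is invariant under every $e^{rM}$, so the subspace $\mathcal C\cap(-\mathcal C)$ is invariant under $M$. By Step 1 it suffices to prove the theorem in the quotient by this subspace. The quotient system still satisfies (a) and has no positive eigenvalue. We may thus assume that $\mathcal C$ contains no line.

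By (a), $\mathcal C$ spans the range of $M$. A matrix that preserves a closed, pointed, spanning convex cone has its spectral radius as an eigenvalue \cite{Bir}. If $M\ne0$, apply this to $e^{rM}$ on the range of $M$, with small $r>0$. It shows that the largest real part of the spectrum of $M$ on its range is itself an eigenvalue, and hence is at most $0$. All remaining eigenvalues of $M$ are zero. Consequently $G(r)$ grows at most polynomially as $r\to-\infty$.

\emph{Step 3.} By Lemma \ref{inst}, the constant field $v$ is instantaneous for $r\ge0$, and the field $M\xi$ is instantaneous. Compositions of these flows carry $0$ to every point of the convex cone $\mathcal C_+$ generated by $\{G(r):r\in\R\}$. Since $\phi_T^h(\xi)=\phi_T^h(0)+e^{h(T)M}\xi$, Lemma \ref{concat} gives $\Sigma+\mathcal C_+=\Sigma$.

\emph{Step 4.} Fix $(x,y)\in\mathbb A$ with $x$ continuous and nonconstant and $x(T)=0$. Varying $a$ shows that $\Sigma$ contains a line with direction $v_1=\int_0^TG(x(t))t^{2\alpha-1}dt$. If $\mathcal C_++\R v_1\ne\R^d$, there is $\zeta\ne0$ with $\zeta G\ge0$ and $\zeta v_1=0$. Then $\zeta G$ vanishes on an interval, contrary to (a). Hence $\Sigma=\R^d$.
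\end{proof}

We close by showing that neither growth rate in (H3) can be improved.

\begin{example}\label{ex:exp}
Take $M=\operatorname{diag}(\eps,-\eps)$ and $v=(1,1)^\top$, with any $\eps>0$. Then $\gamma$ and $[\sigma,\gamma]$ span $\R^2$ everywhere, $b=0$, and $\gamma^*=O(e^{\eps|r|})$. The substitution $X_i=\sinh\xi_i$ makes the fields $C_b^\infty$ and preserves these properties. By Theorems \ref{th:smooth} and \ref{th:lin}, for every $T$ the density is smooth and vanishes on a nonempty open set.
\end{example}

\begin{example}\label{ex:drift}
Let $q>1/\alpha$, $\langle r\rangle=\sqrt{1+r^2}$ and $\varphi(r)=\langle r\rangle-1$. Consider
\[
dX_1=dB,\quad dX_2=dB^H,\quad dX_3=\langle X_1\rangle^qdt+\varphi'(X_1)\,dB^H,\quad X(0)=0.
\]
The fields $\sigma,\gamma,[\sigma,\gamma]$ span $\R^3$ everywhere, $\gamma^*$ is bounded, and $b^*=O(|r|^q)$. The substitution $X_3=\langle X_1\rangle^q\sinh\xi_3$ makes the fields $C_b^\infty$. We claim that
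\begin{equation}\label{drift}
X_3(T)\ge-C(1+|X_2(T)|)\quad\text{a.s.},
\end{equation}
so that the density again vanishes on an open set.

For $f$ as in \eqref{L} and vanishing near $0$, we have $\int_0^T\mathcal Lf=-\int_0^TW'f$, where
\[
W(s)=\int_0^T\tilde k(t,s)\,dt=s^\alpha\int_0^{T/s}\tilde k(t,1)\,dt.
\]
The function $\tilde k(\cdot,1)$ is integrable, is $O((t-1)^{\alpha-1})$ as $t\downarrow1$, and is $O(t^{2\alpha-2})$ at infinity. Hence $|W'(s)|\le C(s^{\alpha-1}+(T-s)^{\alpha-1})$. As $q>1/\alpha$, H\"older's inequality gives $|\int_0^T\mathcal Lf|\le C\|f\|_{L^q}$.

By Lemma \ref{path}, it suffices to prove \eqref{drift} for a control $h$, which we extend by zero after $T$. By \eqref{L}, $(Kh)'=at^{2\alpha-1}+\mathcal Lh$ for some $a$. Integration gives $|a|\le C(|X_2(T)|+\|h\|_{L^q})$. Convexity of $\varphi$ and positivity of $\nu$ give $\varphi'(h)\mathcal Lh\ge\mathcal L\varphi(h)$. Since $|\varphi'|\le1$ and $0\le\varphi(h)\le|h|$,
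\[
X_3(T)\ge\|h\|_{L^q}^q-C\|h\|_{L^q}-C|X_2(T)|,
\]
which implies \eqref{drift}.
\end{example}

\end{document}
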